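# Learning curves under infinite uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Blythe, Smith and Smith showed that a cross-situational learner can identify a word's meaning even when every exposure offers infinitely many candidates. We ask which learning curves such a learner can have, if exposures are independent but the meanings within an exposure are arbitrarily correlated. The answer is exact. The *t*th root of the probability of not having learnt the word after *t* exposures must either be constant, or be constant for a while and then fall towards a positive limit in steps that are at least exponentially large. Every such curve occurs. We then fix the learner's plausibility ranking. If it decays to zero more slowly than every power law, it permits all of these curves, subject only to a floor set by the most frequent confounder. For any other ranking we determine the possible curves to within constant factors. Finally, the limit of the roots is exactly the threshold that the target's frequency must cross for a frequency-counting learner to succeed. This threshold can lie far above the frequency of every rival meaning.

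## 1. Word learning and the shape of learning curves

A child who hears a new word could interpret it in many ways, and in principle in infinitely many (Quine, 1960). Cross-situational learning deals with this *referential uncertainty* by comparing exposures and discarding any meaning that fails to fit one of them (Siskind, 1996). Blythe, Smith and Smith (2016) showed that this can work even when each exposure suggests infinitely many meanings. In their model, the learner's heuristics give each incidental (non-target) meaning a probability of being inferred, and thereby rank the meanings by plausibility. When meanings are inferred independently, any power-law decay of this ranking allows learning, whereas logarithmic decay does not.

That analysis starts from a distribution over meanings and predicts the learner's behaviour. The distribution is hidden, however. Much closer to observation is the *learning curve* $L(t)$, the probability that the word has been learnt after $t$ exposures. In this paper we therefore work in the opposite direction. Which functions $L(t)$ can eliminative learning produce at all? Which can it produce from a given ranking?

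We answer the first question exactly. We answer the second exactly for rankings that decay more slowly than every power law, and to within constant factors for all others. Power-law decay turns out to separate two very different situations. With it, the most frequent confounder fixes the late part of the curve, whatever the correlations. Without it, infinitely many rare meanings can together behave like one frequent meaning, and the ranking says little about how learning proceeds. We also show that this collective frequency decides whether learning by counting survives when the target meaning is sometimes missed.

## 2. The most frequent confounder

Mathematical work on cross-situational learning has repeatedly found that one meaning controls the learning time. Vogt (2012) observed that learning slows considerably when some confounders are much more frequent than others. Reisenauer, Smith and Blythe (2013) explained this for arbitrary distributions over finitely many meanings: the learning curve is a finite signed sum of exponentials, and the slowest of these belongs to the most frequent confounder. Holehouse and Blythe (2018) used the same reduction for learners who forget.

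Blythe et al. (2016) carried the principle over to infinite meaning spaces. Let $c$ be the frequency of the leading confounder, and $t^*(\epsilon)$ the first time at which $1-L(t)\le\epsilon$. Their estimate is

$$t^*(\epsilon)\sim\frac{\ln\epsilon}{\ln c}\qquad(\epsilon\to0).\tag{1}$$

They found that it describes independent power-law meanings and, in simulations, a Markov chain of correlated meanings. They also argued that learning tolerates a missing target, so long as the target remains the most probable meaning. Our results identify the rankings for which these two conclusions hold under all correlations, and say what replaces them otherwise.

## 3. Earlier work on intersections of random sets

An eliminative learner intersects independent random sets, so several results from outside cognitive science bear on our question.

The first is that $[1-L(t)]^{1/t}$ cannot increase. This is a form of the inequality of Loomis and Whitney (1949), and of the consequence of the Kruskal–Katona theorem used by Bollobás and Thomason (1987). We do not claim it as new, and our proof adapts the induction of Keevash (2008). In reliability theory the property is called increasing failure rate average. Birnbaum, Esary and Marshall (1966) showed that it describes the *limits* of lifetime distributions of coherent systems with exponential components. Our concern is with the curves that are actually attained, for which monotonicity is not sufficient. The missing condition is a relative of the stability theorems of Keevash (2008) and Ellis et al. (2016). We prove it directly in the form required.

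A second line of work concerns estimating infinitely many frequencies at once. For independent events with probabilities decreasing to zero, Cohen and Kontorovich (2023) showed that the estimates converge uniformly precisely when the probabilities are bounded by a power law. Blanchard, Cohen and Kontorovich (2024) showed that, for dependent events, covariances do not decide the matter. In the general theory, failure of uniform convergence is witnessed by a region whose samples can be split in all possible ways (Talagrand, 1987), and Chervonenkis (2012) exhibits such a region with probability equal to the limiting entropy per observation. Result 5 below is in the same spirit, but concerns different quantities and holds whether or not convergence is uniform.

To our knowledge, none of this work determines the attainable curves, with or without prescribed probabilities for the individual meanings.

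## 4. Model of the word learner

We use the model of Blythe et al. (2016). There is one target meaning and a nonempty, at most countable set of incidental meanings, labelled by positive integers. In episode $i$ the learner infers a random set $X_i$ of incidental meanings. We make three assumptions.

**Assumption 1:** The target is inferred in every episode.

**Assumption 2:** Each incidental meaning $m$ is inferred with a probability $a_m$ satisfying $0<a_m<1$.

**Assumption 3:** The sets $X_1,X_2,\ldots$ are independent copies of one random set $X$.

Assumption 1 is relaxed in Section 6. Assumption 3 places no restriction on correlations *within* an episode. By a *model* we mean any distribution for $X$ that obeys Assumption 2, and we write $c=\sup_m a_m$.

After $t$ episodes the surviving confounders are $\mathcal K(t)=X_1\cap\cdots\cap X_t$, and the word is learnt when this set is empty. It is convenient to describe the learning curve through

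$$u_t=1-L(t)=\Pr[\mathcal K(t)\neq\emptyset],\qquad r_t=u_t^{1/t}.\tag{2}$$

In words, $r_t$ is the frequency that a lone confounder would need in order to cause as much trouble at time $t$ as the whole meaning space does.

A *ranking* is an infinite sequence $1>c=a_1\ge a_2\ge\cdots>0$, whose limit we denote by $a_\infty$. A curve is *compatible* with a ranking if it is the learning curve of some model with exactly these inference probabilities.

## 5. Formal conditions on the learning curve

### 5.1 The set of all learning curves

We can now state the first of our results. All proofs are given in the Appendices.

**Result 1:** *A sequence $(r_t)_{t\ge1}$ arises from some model if and only if it satisfies the following two conditions.*

- **(C1)** *We have $1\ge r_1\ge r_2\ge\cdots$, and $r_\infty=\lim_t r_t$ is positive.*
- **(C2)** *There is a $\delta>0$ such that $r_t-r_{t+1}\ge\delta^{\,t}$ for every $t$ with $r_t<r_1$.*

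Informally, a curve may follow a pure exponential $u_t=r_1^t$ for any length of time, including forever. Once the roots start to fall they can never pause again, and their steps cannot shrink faster than exponentially. For example, $r_t=\tfrac12+2^{-t}$ occurs, but $r_t=\tfrac12+2^{-t^2}$ does not, although both sequences decrease strictly.

By (C1), a word is learnable in finite time if and only if $r_\infty<1$, which happens as soon as $L(t)>0$ for a single $t$. The learning time then has an exponential tail, and

$$t^*(\epsilon)\sim\frac{\ln\epsilon}{\ln r_\infty}.\tag{3}$$

Thus (1) always has the right form, but $c$ must be replaced by $r_\infty\ge c$. We call $r_\infty$ the *effective confounder frequency*.

### 5.2 Learning curves given a slowly decaying ranking

Call a ranking *slow* if $a_m\to0$ but $\sum_m a_m^t=\infty$ for every $t$. These are the rankings that decay to zero without being bounded by a power law, such as the logarithmic ranking $a_m=c\ln2/\ln(m+1)$. If meanings are inferred independently, a slow ranking makes learning impossible. With correlations, the outcome is almost unconstrained.

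**Result 2:** *The curves compatible with a slow ranking are exactly those that satisfy (C1), (C2) and $r_\infty\ge c$. No other ranking has this property.*

Consider the logarithmic ranking with $c=0.1$. It is compatible with $u_t=0.1^t$ and with $u_t=0.99^t$. It is also compatible with a curve on which nobody learns the word in the first 1000 exposures, and all but a fraction $0.2^{1001}$ of learners acquire it at the next. Every individual meaning is equally plausible in all three cases.

The models that achieve this have a simple structure. Each episode has one hidden variable, which we may think of as the clarity of the situation. Each meaning is available only when the situation is unclear enough, and the available meanings are inferred independently. We arrange the meanings in layers, so that the $k$th layer can confuse the learner for $k$ exposures but hardly ever for $k+1$. Each layer then controls one point of the curve.

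### 5.3 Learning curves given an arbitrary ranking

Other rankings restrict the curve further. To survive for a long time, confounders must be either plausible or numerous, and those that are plausible cannot then disappear abruptly. The following inequalities express this, and they are essentially the only restrictions.

**Result 3:** *Fix any ranking. Every compatible curve satisfies (C1) and, for all $t\ge s\ge1$ and $M\ge1$,*

$$c^t\le u_t\le\sum_{m\ge1}a_m^t,\tag{4}$$

$$u_t\ge a_M^{\,t-s}\Big(u_s-\sum_{m>M}a_m^s\Big),\tag{5}$$

$$u_{t+1}\ge a_\infty u_t.\tag{6}$$

*(A bound involving a divergent sum is vacuous.) Conversely, if a sequence $u_t=r_t^t$ satisfies (C1) and (4)–(6), then some compatible curve $\tilde u_t$ obeys*

$$\tfrac13u_t\le\tilde u_t\le5u_t\qquad\text{for all }t.\tag{7}$$

The constants in (7) do not depend on the ranking, the curve or the time. Table 1 summarises the three kinds of ranking.

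| Ranking | Possible values of $r_\infty$ | Compatible curves |
|---|---|---|
| Some $\sum_m a_m^t$ is finite | only $c$ | (C1), (4) and (5), up to constant factors |
| Slow | all of $[c,1]$ | exactly (C1), (C2) and $r_\infty\ge c$ |
| $a_\infty>0$ | all of $[c,1]$ | (C1), (6) and $u_t\ge c^t$, up to constant factors |

*Table 1: What a plausibility ranking determines about the learning curve.*

In particular, the estimate (1) is valid under all correlations if and only if the ranking is bounded by a power law.

Even a power law leaves the early part of the curve free. Let $a_m=cm^{-\gamma}$ with $0<\gamma\le1$, and let $H=\lfloor1/\gamma\rfloor$. We show in Appendix B that any values $1\ge r_1>\cdots>r_H>c$ occur exactly. After time $H$, (4) confines $u_t$ between $c^t$ and $\zeta(\gamma t)c^t$, where $\zeta$ is the Riemann zeta function. For the exponent $\gamma=0.01$ simulated by Blythe et al., the free period lasts 100 exposures.

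### 5.4 Can a learning curve reveal infinite uncertainty?

We can also ask whether some curves are possible *only* under infinite uncertainty.

**Result 4:** *(a) If $\mathcal K(s)$ is almost surely finite for some $s$, then $u_t=\nu c^t+O(\theta^t)$ for a positive integer $\nu$ and some $\theta<c$.*

*(b) For every learning curve and every $H$, some model with finitely many incidental meanings has exactly the same values $L(1),\ldots,L(H)$.*

Part (a) extends the finite-space asymptotics of Reisenauer et al. (2013). It applies whenever each episode offers finitely many meanings, and whenever the ranking is bounded by a power law.

Now consider $u_t=\tfrac32\,2^{-t}$ and $u_t=(t+1)2^{-t}$. In both cases the roots decrease to $\tfrac12$ in steps of at least a constant times $t^{-2}$, so both are learning curves by Result 1. Neither has the form in part (a). Any eliminative learner with one of these curves therefore has, at *every* time, a positive probability of still entertaining infinitely many meanings. By part (b), however, no finite stretch of the curve could establish this.

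## 6. When the target is missed: relaxing Assumption 1

Suppose now that the target is inferred only with probability $c'$. Episodes remain independent and identically distributed, but within an episode the target may be correlated with $X$ in any way. Elimination is no longer safe, so we consider the *counting learner*, who prefers the meaning that has been inferred most often. This is the rule behind the informal argument of Blythe et al. (2016), whose simulations use a variant of it.

The target must beat the largest count among the incidental meanings,

$$N(t)=\max_m\#\{i\le t:m\in X_i\}.$$

It turns out that this count is governed by the same number that governs elimination.

**Result 5:** *In every model, for all $1\le k\le n\le t$,*

$$\Pr[\mathrm{Binomial}(t,r_\infty)\ge n]\;\le\;\Pr[N(t)\ge n]\;\le\;u_k\binom tk\Big/\binom nk,\tag{8}$$

*and $N(t)/t\to r_\infty$ almost surely. Hence, with probability one, the counting learner is correct at all sufficiently late times if $c'>r_\infty$, and wrong at all sufficiently late times if $c'<r_\infty$.*

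For rankings bounded by a power law, $r_\infty=c$. It then suffices for the target to be more probable than its leading rival, as Blythe et al. proposed, and this holds for infinitely many meanings with any correlations.

In general it does not suffice, even for words that are easy to learn by elimination. Take the logarithmic ranking with $c=0.1$, together with a model in which $u_t=0.9^t$. Under Assumption 1 the word is learnt in ten exposures on average. Now let the target be inferred with probability $0.8$, which is eight times the probability of any rival. The counting learner is eventually always wrong. No fixed rival stays ahead of the target, but at every late time some rival is ahead.

## 7. Discussion

Our results qualify the idea that a weak ranking of meanings is what makes learning possible under infinite uncertainty. A power-law ranking is a guarantee, since it fixes both the late learning rate and the tolerance for missed targets. A weaker ranking neither guarantees learning nor prevents it. What matters in that case is whether many implausible meanings tend to be ruled out *together*, as they would be by an occasional clear situation. This is invisible in the plausibility of individual meanings.

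They also limit what can be read from the shape of a curve. The curve $u_t=(t+1)2^{-t}$ is that of a learner who simply waits for two informative exposures, each exposure being informative with probability one half. It is also, exactly, the curve of an eliminative learner. Similarly, a long delay followed by sudden success need not indicate any change in the learner. What elimination cannot produce is an increase in $r_t$. This prediction applies to one word and to identical learners, and concerns the point at which they become certain. Pooled data, or data on correct guesses, need not obey it.

Assumption 3 is essential. Without it, a single confounder that is present until a random time and absent afterwards can generate any curve we choose.

Three matters remain unresolved. For rankings that are not slow, we have classified the compatible curves only up to the factors in (7). Result 4(a) gives a necessary condition for a curve to arise under finite uncertainty, but not a sufficient one. Result 5 leaves aside the boundary case $c'=r_\infty$, and concerns counting only, so other learning rules may tolerate a less reliable target.

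## 8. Conclusions

We have determined all the learning curves that an ideal cross-situational learner can have when exposures are independent and identically distributed. A single slowly decaying ranking is compatible with every one of them that lies above the floor $c^t$, and a short list of inequalities describes what any other ranking allows, to within constant factors. Every curve has an effective confounder frequency, which gives both the asymptotic learning time and the reliability that a counting learner needs from the target. It is guaranteed to equal the frequency of the leading confounder precisely when the ranking is bounded by a power law.

## Appendix A. Derivation of the necessary conditions

For a set $S$ of incidental meanings and $t\ge1$, define

$$u_t(S)=\Pr[S\cap\mathcal K(t)\ne\emptyset],\qquad r_t(S)=u_t(S)^{1/t}.$$

Let $u_0(S)$ be $1$ if $S$ is nonempty and $0$ otherwise. These functions are increasing in $S$. They are measurable by Fubini's theorem, so we may evaluate them at a random set. Conditioning on the first episode gives

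$$u_t(S)=\mathbb E\,u_{t-1}(S\cap X).\tag{A.1}$$

**Condition (C1).** We claim that, for all $S$ and all $t\ge1$,

$$u_t(S)\le u_{t-1}(S)\,r_t(S)\qquad\text{and}\qquad r_{t+1}(S)\le r_t(S).\tag{A.2}$$

The first inequality is immediate for $t=1$. Suppose it holds at time $t$ for all sets. Since $r_t(S\cap X)\le r_t(S)$,

$$u_{t+1}(S)=\mathbb E\,u_t(S\cap X)\le r_t(S)\,\mathbb E\,u_{t-1}(S\cap X)=r_t(S)^{t+1}.$$

This is the second inequality at time $t$. It implies the first at time $t+1$, because $u_{t+1}(S)=r_{t+1}(S)^t\,r_{t+1}(S)\le u_t(S)\,r_{t+1}(S)$. This proves (A.2). Also $u_t\ge a_m^t$ for each $m$, so $r_\infty\ge c>0$.

**Condition (C2).** Let $F$ be a finite nonempty set of meanings. Put $\alpha=\min_{m\in F}a_m$, let $G$ be the event $X\cap F\ne\emptyset$, and let $b=\Pr[G]$. By (A.1) and (A.2),

$$D:=r_tu_t-u_{t+1}\ \ge\ \mathbb E\big[u_{t-1}(X)\,\big(r_t-r_t(X)\big)\big],$$

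and the integrand is nonnegative. On $G$ we have $u_{t-1}(X)\ge\alpha^{t-1}$. The mean value theorem gives $u_t-u_t(X)\le t\,r_t^{t-1}(r_t-r_t(X))$. Therefore

$$t\,r_t^{t-1}D\ \ge\ \alpha^{t-1}\,\mathbb E\big[\mathbf 1_G\,(u_t-u_t(X))\big]\ \ge\ \alpha^{t-1}(b\,u_t-u_{t+1})\ \ge\ \alpha^{t-1}(b-r_t)\,u_t.$$

On the other hand, $D=r_t^{t+1}-r_{t+1}^{t+1}\le(t+1)\,u_t\,(r_t-r_{t+1})$. Combining the two bounds,

$$r_t-r_{t+1}\ \ge\ \frac{b-r_t}{t(t+1)}\left(\frac{\alpha}{r_t}\right)^{t-1}.\tag{A.3}$$

If the roots are constant, (C2) is vacuous. Otherwise let $s$ be the first time at which $r_s<r_1$. As $F$ exhausts the meanings, $b$ increases to $\Pr[X\neq\emptyset]=r_1$, so we can fix $F$ with $b>r_s$. For $t\ge s$ we have $r_t\le r_s<1$ and $t(t+1)\le4^t$. Then (A.3) gives (C2) with $\delta=\alpha(b-r_s)/4$.

**Inequalities (4)–(6).** The lower bound in (4) was noted above, and the upper bound is the union bound. If every meaning in $S$ has probability at least $\alpha$, conditioning on the first $t$ episodes gives

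$$u_{t+1}(S)=\mathbb E\,u_1(S\cap\mathcal K(t))\ge\alpha\,u_t(S).$$

Taking $S$ to be all meanings gives (6). Taking $S=\{1,\ldots,M\}$ gives $u_t\ge a_M^{t-s}u_s(S)$. Since $u_s\le u_s(S)+\sum_{m>M}a_m^s$, this proves (5).

## Appendix B. Construction of a prescribed curve

Here we prove Result 2 and the sufficiency half of Result 1.

**Gated models.** Fix a ranking and give each meaning a *gate* $g_m\in[a_m,1]$. Let the variables $V_i$ and $U_{i,m}$ be independent and uniform on $(0,1)$, and declare

$$m\in X_i\quad\text{if and only if}\quad V_i\le g_m\ \text{ and }\ U_{i,m}\le a_m/g_m.\tag{B.1}$$

Meaning $m$ is inferred with probability $a_m$, whatever the gates. Put $W_t=\max(V_1,\ldots,V_t)$, so that $\Pr[W_t\le x]=x^t$. Conditionally on the $V_i$, the events $m\in\mathcal K(t)$ are independent. Each has probability $(a_m/g_m)^t$ if $W_t\le g_m$, and $0$ otherwise.

Suppose that $\sum_m a_m^t=\infty$ for all $t$, and set every gate equal to some $r\in[c,1]$. By the second Borel–Cantelli lemma, $\mathcal K(t)$ is almost surely nonempty on the event $W_t\le r$. It is empty otherwise. Hence $u_t=r^t$. This realises the constant sequences in Result 2, and gives the ranges of $r_\infty$ in the last two rows of Table 1.

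**Blocks.** Suppose that $a_m\to0$ and $\sum_m a_m^k=\infty$. For any $\varepsilon>0$ there is a finite set $B$, lying beyond any prescribed index, such that

$$1\le\sum_{m\in B}a_m^k\le2,\qquad\sum_{m\in B}a_m^{k+1}\le\varepsilon.\tag{B.2}$$

To find it, start at an index where $a_m\le\varepsilon/2$, and take consecutive meanings until the first sum reaches $1$.

**Layers.** Let the ranking be slow. Let $(r_t)$ be a nonconstant sequence satisfying (C1), (C2) and $r_\infty\ge c$, and let $T$ be the last time at which $r_T=r_1$. After decreasing $\delta$ if necessary, $r_t-r_{t+1}\ge\delta^t$ for all $t\ge T$. With $\eta=c\delta$, it follows that

$$r_t^t-r_{t+1}^t\ge r_t^{t-1}(r_t-r_{t+1})\ge\eta^t\qquad(t\ge T).\tag{B.3}$$

Enumerate the pairs $(k,j)$ with $k\ge T$ and $j\ge1$. Choose disjoint blocks $B_{k,j}$ satisfying (B.2) with $\varepsilon=2^{-k-j}\eta^{k+1}$, and define the $k$th layer to be $S_k=\bigcup_jB_{k,j}$. Then $\sum_{S_k}a_m^{k+1}\le2^{-k}\eta^{k+1}$. In particular $a_m\le\eta$ on $S_k$, and so

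$$\sum_{m\in S_k}a_m^k=\infty,\qquad\sum_{m\in S_k}a_m^t\le2^{-k}\eta^t\quad\text{for all }t>k.\tag{B.4}$$

Give all meanings in $S_k$ a common gate $x_k\in[r_{k+1},r_k]$, to be chosen below. Give all remaining meanings the gate $r_\infty$. Every gate is at least $c$, as (B.1) requires, and $x_T\ge x_{T+1}\ge\cdots\ge r_\infty$.

**Choice of the gates.** For $t\ge T$, let $Z_t$ be the event that some meaning in $S_T\cup\cdots\cup S_{t-1}$ belongs to $\mathcal K(t)$, with $Z_T$ empty. This event depends on the gates only through $x_T,\ldots,x_{t-1}$. By (B.4) and the union bound, $\Pr[Z_t]\le\eta^t$.

If $W_t\le x_t$, then $S_t$ almost surely contains a survivor, by (B.4) and the second Borel–Cantelli lemma. If $W_t>x_t$, only the layers before $S_t$ can contain one. Consequently

$$\Pr[\mathcal K(t)\ne\emptyset]=f_t(x_t),\qquad\text{where}\quad f_t(x)=\Pr\big[\{W_t\le x\}\cup Z_t\big].\tag{B.5}$$

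The function $f_t$ is determined by the earlier gates. It is continuous because $W_t$ has no atoms, and it satisfies $x^t\le f_t(x)\le x^t+\eta^t$. By (B.3),

$$f_t(r_{t+1})\le r_t^t\le f_t(r_t).$$

We may therefore choose $x_t\in[r_{t+1},r_t]$ with $f_t(x_t)=r_t^t$, successively for $t=T,T+1,\ldots$. Later choices do not disturb earlier ones, so the resulting model has the prescribed curve at every $t\ge T$.

The first choice is $x_T=r_T=r_1$. For $t<T$, the probability of a survivor is at most $r_1^t$, since no gate exceeds $r_1$. It is at least $r_T^t=r_1^t$ by (A.2). The curve is thus correct at all times. Together with Appendix A, this proves the first assertion of Result 2.

**Completion of Results 1 and 2.** Given any sequence satisfying (C1) and (C2), apply what we have just proved to the logarithmic ranking with $c=r_\infty/2$. This completes Result 1.

Now consider a ranking that is not slow. If $\sum_m a_m^s<\infty$, then $u_t\le c^{t-s}\sum_m a_m^s$ for $t\ge s$. Hence $r_\infty=c$, and the sequence $r_t\equiv1$ is not compatible. If instead $a_\infty>0$, take $r_t=1$ for $t\le T$ and $r_t=c+(1-c)2^{T-t}$ for $t>T$. This sequence satisfies (C1), (C2) and $r_\infty\ge c$. For large $T$ it violates (6), since $u_T=1$ and $u_{T+1}=[(1+c)/2]^{T+1}$. This completes Result 2.

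**A finite horizon.** Suppose only that $a_m\to0$ and $\sum_m a_m^H=\infty$, and let $1\ge r_1>\cdots>r_H>c$. Put $T=1$ and $r_{H+1}=c$, and choose $\eta>0$ so that $r_t^t-r_{t+1}^t\ge\eta^t$ for $t\le H$. Build the layers $S_1,\ldots,S_H$ as before, and give all other meanings the gate $c$. The same recursion matches $r_1,\ldots,r_H$, as claimed in Section 5.3.

## Appendix C. The case of an arbitrary ranking

Let $u_t=r_t^t$ satisfy (C1) and (4)–(6). We shall find sets $S_1,S_2,\ldots$, not necessarily disjoint, such that for every $t$

$$\tfrac12u_t\le\sum_{m\in S_t}a_m^t<\infty,\qquad\sum_{m\in S_1\cup\cdots\cup S_{t-1}}a_m^t\le4u_t.\tag{C.1}$$

**Why (C.1) suffices.** Use the model (B.1) with $g_m=r_k$, where $k$ is the least index such that $m\in S_k$. If there is no such index, put $g_m=r_\infty$. All gates are at least $c$ by (4). Let $\tilde u_t$ be the resulting curve.

A meaning outside $S_1\cup\cdots\cup S_{t-1}$ has gate at most $r_t$, so it can survive only if $W_t\le r_t$. Hence $\tilde u_t\le r_t^t+4u_t=5u_t$.

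For the lower bound, let $Y=|S_t\cap\mathcal K(t)|$ and $\sigma=\mathbb EY=\sum_{S_t}a_m^t$. Meanings in $S_t$ have gates at least $r_t$. For two distinct such meanings,

$$\Pr[m,m'\in X]=\frac{a_ma_{m'}}{\max(g_m,g_{m'})}\le\frac{a_ma_{m'}}{r_t}.$$

Thus $\mathbb EY^2\le\sigma+\sigma^2/u_t$. By the Cauchy–Schwarz inequality,

$$\tilde u_t\ge\Pr[Y>0]\ge\frac{\sigma^2}{\mathbb EY^2}\ge\Big(\frac1\sigma+\frac1{u_t}\Big)^{-1}\ge\frac{u_t}3.$$

**Choice of the sets when $a_\infty=0$.** If $\sum_m a_m^k=\infty$, let $S_k$ be a block (B.2) with $\varepsilon=2^{-k}c^{k+1}$. The first part of (C.1) holds at time $k$, and $\sum_{S_k}a_m^t\le2^{-k}c^t$ for $t>k$. Sets of this kind therefore contribute at most $c^t\le u_t$ in total to the second part.

If $\sum_m a_m^k<\infty$, let $M\ge0$ be the least integer with $\sum_{m>M}a_m^k\le u_k/2$. By (4), $M\ge1$. Put $S_k=\{m:m\ge M\}$. Minimality of $M$, and the bound $a_M^k\le c^k\le u_k$, give

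$$\tfrac12u_k<\sum_{m\in S_k}a_m^k\le\tfrac32u_k.$$

For $t>k$, (5) gives $a_M^{t-k}u_k\le2u_t$, whence

$$\sum_{m\in S_k}a_m^t\le a_M^{t-k}\cdot\tfrac32u_k\le3u_t.$$

Sets of this second kind are tails of the ranking, so any finite union of them equals one of them. They therefore contribute at most $3u_t$ in total. This proves (C.1).

**Choice of the sets when $a_\infty=a>0$.** We can select distinct meanings $m_1,m_2,\ldots$ such that

$$a_{m_j}^t\le a^t+2^{-j}c^t\qquad\text{for all }t\ge1.$$

If $a=c$ this is immediate. If $a<c$, fix $y_0\in(a,c)$. For $a\le y\le y_0$ we have $(y^t-a^t)/c^t\le(y-a)\sup_t\,(t\,y_0^{t-1}/c^t)$. The supremum is finite, so it suffices to take $a_{m_j}$ close enough to $a$.

Put $n_k=\lceil u_k/a^k\rceil$, which is nondecreasing by (6), and let $S_k=\{m_1,\ldots,m_{n_k}\}$. These sets are nested and increasing, and

$$u_t\le n_ta^t\le\sum_{m\in S_t}a_m^t\le n_ta^t+c^t\le u_t+a^t+c^t\le3u_t.$$

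Again (C.1) holds, and Result 3 is proved.

## Appendix D. The case of finitely many candidates

**Proof of Result 4(a).** Let $R_M=\{m:m>M\}$. As $M\to\infty$, $u_s(R_M)$ decreases to $\Pr[\mathcal K(s)\text{ is infinite}]=0$. Fix $M$ so that $\theta_0=r_s(R_M)<c$. Every meaning in $R_M$ has $a_m\le\theta_0$, so $c$ is attained among the first $M$ meanings. By (A.2),

$$0\le u_t-u_t(\{1,\ldots,M\})\le u_t(R_M)\le\theta_0^t\qquad(t\ge s).$$

Among the first $M$ meanings, keep one representative of each group whose events $\{m\in X\}$ coincide almost surely. Inclusion–exclusion over nonempty sets $A$ of representatives gives

$$u_t(\{1,\ldots,M\})=\sum_A(-1)^{|A|+1}\Pr[A\subseteq X]^t.$$

If $|A|\ge2$ then $\Pr[A\subseteq X]<c$, since equality would force two representatives to coincide almost surely. The claim follows, with $\nu$ the number of representatives that have probability $c$.

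**Proof of Result 4(b).** Let $T$ be the largest $t\le H$ with $r_t=r_1$. We repeat the recursion of Appendix B with finite layers $S_T,\ldots,S_H$ and no other meanings.

Fix an integer $q>H$. Give episode $i$ an independent label $J_i$, uniform on $\{1,\ldots,q\}$. Layer $S_k$ has one meaning for each $k$-element subset $A$ of $\{1,\ldots,q\}$. That meaning is inferred when $V_i\le x_k$ and $J_i\in A$.

Any $t$ labels lie in some $t$-element subset, so $S_t$ contains a survivor whenever $W_t\le x_t$. Hence (B.5) holds for $T\le t\le H$. At $t=T$ we choose $x_T=r_1$, which also gives the correct values for $t<T$, as before. For $T<t\le H$,

$$\Pr[Z_t]\le\sum_{k=T}^{t-1}\binom qk\Big(\frac kq\Big)^t\le\frac{H^{H+1}}q.$$

The finitely many differences $r_t^t-r_{t+1}^t$ in this range are positive by (C2). For large $q$ they all exceed this bound, so again $f_t(r_{t+1})\le r_t^t\le f_t(r_t)$. The gates can therefore be chosen successively to match the curve up to time $H$.

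## Appendix E. Derivation of the frequency threshold

For a set $S$ of meanings put $\rho(S)=\lim_tr_t(S)$. The limit exists by (A.2), and it is a measurable, increasing function of $S$. The key step is the inequality

$$\Pr\big[\rho(S\cap X)\ge\rho(S)\big]\ge\rho(S).\tag{E.1}$$

In words, with probability at least $\rho(S)$, an episode removes nothing that matters to the long-run survival of $S$.

To prove (E.1), assume that $\rho=\rho(S)>0$, and fix $k\ge1$ and $0<\theta<\rho$. Call episode $i$ *damaging* if $r_k(S\cap X_i)\le\theta$, and let $h$ be the probability of this. Let $t\ge k$. Given that episode $i$ is damaging, the probability that some member of $S\cap X_i$ survives $t$ other episodes is at most $\theta^t$, by (A.2). Separating the cases in which none, or some, of the first $t+1$ episodes are damaging,

$$\rho^{t+1}\le u_{t+1}(S)\le(1-h)^{t+1}+(t+1)\theta^t.$$

Take $(t+1)$th roots and let $t\to\infty$. Since $\theta<\rho$, we obtain $1-h\ge\rho$, that is, $\Pr[r_k(S\cap X)>\theta]\ge\rho$. These events decrease as $k$ grows, so $\Pr[\rho(S\cap X)\ge\theta]\ge\rho$. Letting $\theta$ increase to $\rho$ gives (E.1).

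**The lower bound in (8).** We track a shrinking set of meanings while preserving its value of $\rho$. This is similar in spirit to the use of a dimension to steer a version space in Littlestone (1988).

Let $Q_0$ be the set of all incidental meanings. Call episode $i$ *accepted* if $\rho(Q_{i-1}\cap X_i)\ge r_\infty$. In that case put $Q_i=Q_{i-1}\cap X_i$, and otherwise put $Q_i=Q_{i-1}$. Then $\rho(Q_i)=r_\infty>0$ for every $i$, so $Q_t$ is nonempty. Each of its members was inferred in every accepted episode up to time $t$. Hence $N(t)$ is at least the number of accepted episodes.

By (E.1), each episode is accepted with conditional probability at least $r_\infty$, given the past. The number of accepted episodes therefore stochastically dominates a $\mathrm{Binomial}(t,r_\infty)$ variable, as required.

**The upper bound in (8).** Count the $k$-element sets of episodes, among the first $t$, that share an incidental meaning. The mean of this count is $\binom tku_k$. If $N(t)\ge n$, the count is at least $\binom nk$. Markov's inequality gives the bound.

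**Almost sure convergence.** For $\theta<r_\infty$, the lower bound in (8) shows that $\Pr[N(t)<\theta t]$ is exponentially small in $t$. For $r_\infty<\theta<1$, take $n=\lceil\theta t\rceil$ and $k=\lfloor\sqrt t\rfloor$. For large $t$, the upper bound gives

$$\Pr[N(t)\ge\theta t]\le\left(\frac{t\,r_k}{n-k}\right)^k.$$

The base tends to $r_\infty/\theta<1$, so this is summable in $t$. (If $r_\infty=1$, the trivial bound $N(t)\le t$ serves instead.) By the first Borel–Cantelli lemma, $N(t)/t\to r_\infty$ almost surely. The target's relative frequency tends almost surely to $c'$ by the strong law of large numbers, and comparing the two limits completes the proof of Result 5.
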